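# A Hyperbolic Volume Formula for the Size of Fixed Supports for Approximate Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein barycenters of measures on a finite set $A\subset\mathbb R^d$ are commonly approximated by a linear program over a support that is fixed in advance. Borgwardt showed that $A$ itself gives a tight approximation factor of $2$. We ask how many points are needed for a factor of $1+\varepsilon$, when the support may depend on $A$ but has to work for all measures on $A$ and all weights.

We determine this number asymptotically in every fixed dimension. For $n=|A|$ and $\varepsilon\to0$, it is $(d\,\theta_d\operatorname{vol}(A)+n\cdot o(1))\,\varepsilon^{-d/2}$, uniformly in $A$. Here $\theta_d$ is the covering constant of $\mathbb R^d$, and $\operatorname{vol}(A)$ is the volume of the convex hull of $A\cup\{\infty\}$ in hyperbolic $(d+1)$-space. For large $n$ and small $\varepsilon$, the worst planar sets need about $1.5626\,n/\varepsilon$ points and square pixel grids about $1.4102\,n/\varepsilon$. Random supports with a guarantee in expectation need $5/12$ of these numbers.

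For grids, we also obtain exact factors. A uniform $k$-fold refinement gives $2k/(2k-1)$, while the best product set of the same size gives $1/\cos^2(\pi/(2k+2))$. Finally, on large grids in dimension $d\ge2$, Borgwardt's iterative improvement, started from any fixed superset of the grid, still needs order $n\varepsilon^{-d/2}$ starting points to guarantee $1+\varepsilon$.

## 1 Introduction

Averaging a collection of probability measures is a routine task in imaging, statistics and location planning. Optimal transport offers a way of doing so that respects the geometry of the data. Let $P_1,\dots,P_N$ be probability measures of finite support in $\mathbb R^d$, and let $\lambda_1,\dots,\lambda_N$ be positive weights of sum $1$. A *Wasserstein barycenter* [1] is a minimizer of

$$\phi(P)=\sum_{i=1}^N\lambda_iW_2(P,P_i)^2,\tag{1}$$

where $W_2$ denotes the quadratic Wasserstein distance. We write $\phi^*$ for the minimum. Often all inputs live on one known *ground set* $A$ of $n$ points, such as the pixels of an image or a list of geographical sites.

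### 1.1 Exact algorithms and fixed supports

An exact barycenter can be found by a linear program (LP) over all weighted centroids of input points [4]. There may be exponentially many of these, and the problem is NP-hard when the dimension is part of the input [3]. In fixed dimension there are exact polynomial-time algorithms, which generate support points from dual information as they run [2, 17]. A more common approach is to pick a set $S_0$ beforehand and to optimize only the masses on it.

Borgwardt [6] proved that the union of the input supports loses at most a factor of $2$, and that this is tight. He also gave an iterative improvement that alternates between the LP and a move of mass to centroids, together with examples on which its factor tends to $2$. For grid data with equal weights, he contrasts the original grid with the $N$-times finer grid, which contains an exact barycenter.

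Wang and Xie [16] showed that the averages of $k$ input points give a factor of $1+1/k$. On a grid, these averages form the uniform $k$-fold refinement, so their guarantee of $1+\varepsilon$ takes order $n\varepsilon^{-d}$ points.

The closest result in fixed dimension comes from clustering. Matoušek's approximate centroid sets [11] contain a point within $\delta$ standard deviations of the centroid of every subset of $A$, and have size $O(n\delta^{-d}\log(1/\delta))$. Our question is the weighted version of this problem, with $\delta=\sqrt\varepsilon$. We are not aware of earlier work that determines the optimal size or its dependence on the geometry of $A$.

### 1.2 Contributions

We quantify how far the factor of $2$ can be lowered by a better choice of $S_0$. In Section 2, we turn this question into a covering problem. Section 3 contains the results.

First, we find the asymptotically smallest size of a support with factor $1+\varepsilon$ in fixed dimension, both for deterministic and for random supports (Theorem 1, proof in Appendix A). The leading term depends on $A$ only through a hyperbolic volume. The error term is uniform over all ground sets, however they are clustered. In particular, $O(n\varepsilon^{-d/2})$ points always suffice, without the logarithm in [11]. In the plane, we identify the worst-case constant (Corollary 1).

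Next, we compute the exact factor of uniformly refined grids and find the best product refinement (Theorem 2). Moving the new grid lines to Chebyshev nodes reduces the error from order $1/k$ to order $1/k^2$ for an LP of the same size.

Finally, we show that on large grids in dimension $d\ge2$, the iterative improvement of [6] does not change the order $n\varepsilon^{-d/2}$, for any starting support that contains the grid (Theorem 3, proof in Appendix B). Section 4 gives some sample values.

All lower bounds concern supports, or starting supports, that are chosen before the measures and weights are known. They do not restrict adaptive methods such as [2, 17].

## 2 Preliminaries

Throughout, $A\subset\mathbb R^d$ has $n\ge2$ points and $\Omega=\operatorname{conv}(A)$. An *instance on $A$* consists of any number of measures with supports in $A$, and any real weights as in (1). Constants in $O(\cdot)$ depend only on $d$. The closed ball of radius $r$ around $a$ is $B(a,r)$.

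### 2.1 Linear programs over a fixed support

For a finite nonempty set $S_0$, let $\phi_{S_0}$ be the minimum of $\phi$ over measures supported in $S_0$. This is the value of an LP whose variables are the masses on $S_0$ and the transports to the $P_i$ [6].

The *factor* of $S_0$ is the least $\rho$ such that $\phi_{S_0}\le\rho\,\phi^*$ for all instances on $A$. We study two quantities:

- $m(A,\varepsilon)$ is the least size of a set with factor at most $1+\varepsilon$.
- $m_{\rm rand}(A,\varepsilon)$ is the infimum of $\mathbb E|S_0|$ over random sets that satisfy $\mathbb E\,\phi_{S_0}\le(1+\varepsilon)\phi^*$ for each instance on $A$.

The centroid $c=\sum_i\lambda_ix_i$ of a tuple satisfies $\sum_i\lambda_i\|s-x_i\|^2=\|s-c\|^2+\sum_i\lambda_i\|c-x_i\|^2$ for all $s$. Gluing the $N$ transports along their common marginal therefore gives the standard formula

$$\phi_{S_0}=\min\ \mathbb E\Big[\sum_i\lambda_i\|X_i-C\|^2+\operatorname{dist}(C,S_0)^2\Big],\qquad C=\sum_i\lambda_iX_i.\tag{2}$$

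The minimum is over all couplings $(X_1,\dots,X_N)$ of the $P_i$. Every optimal solution of the LP arises from an optimal coupling by serving each tuple from points of $S_0$ nearest to its centroid. Without the distance term, (2) gives $\phi^*$.

### 2.2 Minimal variance and hyperbolic volume

For $c\in\Omega$, let

$$V(c)=\min\Big\{\sum_{a\in A}p_a\|a-c\|^2:\ p\ge0,\ \sum_ap_a=1,\ \sum_ap_aa=c\Big\},\qquad h(c)=\sqrt{V(c)}.$$

We set $V=\infty$ outside $\Omega$. This function is known from the study of Delaunay triangulations [14] and of dual quantization [13]. It vanishes on $A$ and satisfies $h(c)\ge\operatorname{dist}(c,A)$. For any $o\in\mathbb R^d$,

$$V(c)+\|c-o\|^2=\min_p\sum_ap_a\|a-o\|^2,\tag{3}$$

with the same constraints on $p$. In particular, the left-hand side is convex in $c$.

**Proposition 1.** *A deterministic or random set $S_0$ satisfies $\mathbb E\,\phi_{S_0}\le(1+\varepsilon)\phi^*$ for all instances on $A$ if and only if*

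$$\mathbb E\operatorname{dist}(c,S_0)^2\le\varepsilon V(c)\qquad\text{for all }c\in\Omega.\tag{4}$$

*The same is true if we admit only instances with equal weights in which every measure has support exactly $A$.*

*Proof.* Sufficiency is the argument of [6] and [16, Theorem 1]. Insert a coupling that is optimal for $\phi^*$ into (2). Each of its tuples has $\sum_i\lambda_i\|x_i-c\|^2\ge V(c)$, so the expected distance term is at most $\varepsilon\phi^*$.

For necessity, let $p$ be a probability vector on $A$ with mean $c$ and variance $v$. Take a point mass of weight $p_a$ at each $a$ with $p_a>0$. Then $\phi^*=v$ and $\phi_{S_0}=v+\operatorname{dist}(c,S_0)^2$. Hence $\mathbb E\operatorname{dist}(c,S_0)^2\le\varepsilon v$, and minimizing over $p$ gives (4).

For the restricted instances, let $p$ be rational and repeat the point masses to make the weights equal. Spread a fraction $\tau$ of each measure uniformly over $A$. In every coupling, the original tuple keeps probability at least $1-N\tau$. Letting $\tau\to0$ gives the same inequality, which extends to all $p$ by continuity. $\square$

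For $S_0=A$ and $\varepsilon=1$, condition (4) is the inequality $h\ge\operatorname{dist}(\cdot,A)$. This recovers the factor of $2$. We define

$$\operatorname{vol}(A)=\frac1d\int_\Omega h(c)^{-d}\,dc.\tag{5}$$

The name comes from the classical link between Delaunay triangulations and ideal hyperbolic polyhedra; see [15]. Suppose that $\Omega$ is full-dimensional, and take a Delaunay triangulation of $A$. If a simplex $T$ has circumcenter $o$ and circumradius $R$, then no point of $A$ is closer to $o$ than $R$. By (3), $V(c)\ge R^2-\|c-o\|^2$, with equality on $T$. So the graph of $h$ over $T$ lies on a hemisphere.

In the upper half-space model of hyperbolic space, the region above this piece is the ideal simplex spanned by $\infty$ and the vertices of $T$. The union of these simplices is convex, because it is cut out by the hemispheres and by the vertical walls over the facets of $\Omega$. It is therefore the hyperbolic convex hull of $A\cup\{\infty\}$. Its volume is $\int_\Omega\int_{h(c)}^\infty t^{-d-1}\,dt\,dc$, which equals (5). If $\Omega$ is not full-dimensional, both quantities are zero.

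### 2.3 Covering and quantization constants

Let $\mathcal N(x)$ be the least number of unit balls that cover a cube of side $x$. Let $D_k$ be the minimum of $\int_{[0,1]^d}\operatorname{dist}(c,Y)^2\,dc$ over sets $Y$ of at most $k$ points. We put

$$\theta_d=\inf_{x>0}\frac{\mathcal N(x)}{x^d},\qquad q_d=\inf_{k\ge1}k^{2/d}D_k.$$

Both infima are positive, and tiling a cube by smaller cubes shows that they are also the limits at infinity. In the plane, $\theta_2=2/\sqrt{27}$ by Kershner's theorem [10], and $q_2=5/(18\sqrt3)$ by a theorem of Fejes Tóth; see [8].

## 3 Main Results

### 3.1 The size of an optimal support

By Proposition 1, we have to cover $\Omega$ at the varying resolution $\sqrt\varepsilon\,h$. Our main result gives matching lower and upper bounds for this task.

**Theorem 1.** *For every $d\ge1$ there are a constant $C_d$ and a function $\omega_d$, with $\omega_d(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds. For all $A\subset\mathbb R^d$ with $n\ge2$ points and all $0<\varepsilon\le\frac12$,*

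$$\big|\,\varepsilon^{d/2}\,m(A,\varepsilon)-d\,\theta_d\operatorname{vol}(A)\big|\le C_d\,n\,\varepsilon^{1/4}\log(1/\varepsilon),$$

$$\big|\,\varepsilon^{d/2}\,m_{\rm rand}(A,\varepsilon)-d\,q_d^{d/2}\operatorname{vol}(A)\big|\le n\,\omega_d(\varepsilon).$$

*Further, $\operatorname{vol}(A)\le C_d\,n$, and so $m(A,\varepsilon)=O(n\varepsilon^{-d/2})$.*

The linear bound on the volume of a hyperbolic convex hull is due to Benjamini and Eldan [5]. It also follows from our proof, which is given in Appendix A.

We localize to small cubes, as is customary in asymptotic covering and quantization [8, 9]. The difficulty is uniformity in $A$. The function $h$ is not Lipschitz, and the ratios of distances in $A$ are unbounded. For $d\ge3$, the number of Delaunay simplices can also be superlinear in $n$.

In the plane, the constants are explicit. Let $\Lambda(\alpha)=-\int_0^\alpha\log|2\sin u|\,du$ be the Lobachevsky function. Then $v_3=3\Lambda(\pi/3)=1.01494\ldots$ is the volume of the regular ideal tetrahedron, and $G=2\Lambda(\pi/4)=0.91596\ldots$ is Catalan's constant.

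**Corollary 1.** *Let $d=2$, and let $n\to\infty$ and $\varepsilon\to0$ at arbitrary rates. Then*

$$\max_{|A|=n}m(A,\varepsilon)\sim\frac{8v_3}{\sqrt{27}}\cdot\frac n\varepsilon=1.5626\ldots\cdot\frac n\varepsilon.$$

*For the square grid $A=\{0,\dots,K-1\}^2$ with $n=K^2$,*

$$m(A,\varepsilon)\sim\frac{8G}{\sqrt{27}}\cdot\frac n\varepsilon=1.4102\ldots\cdot\frac n\varepsilon.$$

*Both statements hold for $m_{\rm rand}$ with the constants multiplied by $5/12$.*

*Proof.* The ideal tetrahedron over a triangle with angles $\alpha,\beta,\gamma$ has volume $\Lambda(\alpha)+\Lambda(\beta)+\Lambda(\gamma)$. This is at most $v_3$, with equality for an equilateral triangle [12]. A triangulation of $n$ points has fewer than $2n$ triangles, so $\operatorname{vol}(A)\le2v_3n$.

A rhombic patch of $K^2$ points in the triangular lattice has $2(K-1)^2$ equilateral Delaunay triangles. Take $K=\lfloor\sqrt n\rfloor$ and add $n-K^2$ further points, which can only enlarge the hull. This gives volume $(2v_3-o(1))n$.

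The square grid has $2(K-1)^2$ right isosceles triangles, each contributing $2\Lambda(\pi/4)+\Lambda(\pi/2)=G$. Now apply Theorem 1 with $2\theta_2=4/\sqrt{27}$ and $q_2/\theta_2=5/12$. $\square$

### 3.2 Refinement of grids

For image data, it is convenient to keep a product support $T_1\times\dots\times T_d$, because the transport costs then separate by coordinates. Within this class, the problem has an exact solution.

**Theorem 2.** *Let $A=\{0,\dots,K-1\}^d$ with $K\ge2$, and let $k\ge1$ be an integer.*

1. *The uniform refinement $\Omega\cap\frac1k\mathbb Z^d$ has factor exactly $2k/(2k-1)$.*
2. *Let $\alpha_k=\pi/(2k+2)$, and subdivide each unit interval on each axis at the relative positions*
$$s_j=\frac12-\frac{\cos((2j+1)\alpha_k)}{2\cos\alpha_k},\qquad j=0,\dots,k.$$
*The resulting product set has the same size, and its factor is exactly $1/\cos^2\alpha_k$.*
3. *No product set of at most this size has a smaller factor.*

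The $s_j$ are the Chebyshev nodes, stretched so that $s_0=0$ and $s_k=1$.

*Proof.* By (4), a set of finite factor contains $A$. Both $V$ and the squared distance to a product set are sums over the coordinates. A coordinate with fractional part $p$ contributes $p(1-p)$ to $V$. Testing points with a single non-integer coordinate shows that a product set satisfies (4) if and only if each $T_i$ does so in dimension one. It thus suffices to study sets $T\subseteq[0,1]$ that contain $0$ and $1$, and the condition

$$\operatorname{dist}(p,T)^2\le\varepsilon\,p(1-p)\qquad\text{for all }p\in[0,1].$$

For the uniform refinement, symmetry allows us to assume $p\le\frac12$. For $0<p\le\frac1{2k}$, the quotient $\operatorname{dist}(p,T)^2/(p(1-p))$ equals $p/(1-p)$, which increases to $1/(2k-1)$. Beyond that point, the numerator is at most $(2k)^{-2}$ and the denominator grows. This proves the first claim.

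For general $T$, write $\varepsilon=\tan^2\alpha$ with $0<\alpha<\pi/2$. We use the arcsine transformation familiar from statistics, and parametrize $p,s\in[0,1]$ by

$$p=\frac{1-\cos\vartheta}2,\quad\vartheta\in[0,\pi],\qquad\qquad s=\frac12-\frac{\cos\psi}{2\cos\alpha},\quad\psi\in[\alpha,\pi-\alpha].$$

Then

$$p\pm\sqrt{\varepsilon p(1-p)}=\frac12-\frac{\cos(\vartheta\pm\alpha)}{2\cos\alpha}.$$

So $(p-s)^2\le\varepsilon p(1-p)$ is equivalent to $\cos(\vartheta+\alpha)\le\cos\psi\le\cos(\vartheta-\alpha)$. For $\psi$ in the stated range, this means $|\vartheta-\psi|\le\alpha$.

Each point of $T$ therefore covers a subinterval of $[0,\pi]$ of length $2\alpha$. With at most $k+1$ points we need $\alpha\ge\alpha_k$, and for $\alpha=\alpha_k$ the choice $\psi_j=(2j+1)\alpha_k$ works. This proves the second claim.

A product set of at most the same size has some $|T_i|\le k(K-1)+1$. If its factor is finite, then $T_i$ contains $0,\dots,K-1$, and so one of the $K-1$ closed unit intervals contains at most $k+1$ of its points. The third claim follows. $\square$

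**Example 1.** For $d=1$, Theorem 2 shows that about $\pi/(2\sqrt\varepsilon)$ points per unit interval are needed. This agrees with Theorem 1, because $\theta_1=\frac12$ and each interval carries an ideal triangle of area $\pi$. $\square$

### 3.3 The limits of iterative improvement

The instances in the proof of Proposition 1 are repaired by a single move of mass to centroids. One might therefore hope that a much smaller support suffices if it only serves as the start of the iteration in [6, Algorithm 3].

That iteration solves the LP over the current support and then replaces each support point by centroids of the tuples it serves. It repeats these steps until the measure stays the same. We call an LP solution *stationary* if each support point sends its mass to a single point in each $P_i$ and is the weighted centroid of these points. The iteration returns a stationary solution unchanged.

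**Theorem 3.** *For every $d\ge2$ there are constants $K_d$ and $c_d>0$ with the following property. Let $A=\{0,\dots,K-1\}^d$ with $K\ge K_d$, and let $S_0\supseteq A$ be finite. Then there is an instance on $A$ with $\phi^*>0$ for which the LP over $S_0$ has a unique optimal solution, this solution is stationary, and*

$$\phi_{S_0}\ge\Big(1+c_d\big(n/|S_0|\big)^{2/d}\Big)\,\phi^*.$$

A guarantee of $1+\varepsilon$ for the full iteration thus requires $|S_0|\ge n(c_d/\varepsilon)^{d/2}$. Theorem 2 attains this order without iterating.

We prove Theorem 3 in Appendix B. Like the tight example in [6], our instances use two-point measures with two competing couplings. Here they have to be fitted to an arbitrary $S_0$. We show that such an instance exists unless $S_0$ is approximately closed under forming spheres that have two of its points as a diameter. Two applications of this closure property fill a ball.

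## 4 Sample Values and Scaling

The LP over $S_0$ has $|S_0|(1+\sum_i|\operatorname{supp}(P_i)|)$ variables, so savings in $|S_0|$ carry over directly. Table 1 evaluates the formulas of Theorem 2. The values depend neither on the dimension nor on the size of the grid.

| refinement $k$ | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| uniform | 100% | 33.3% | 20.0% | 14.3% | 6.67% | 3.23% |
| Chebyshev | 100% | 33.3% | 17.2% | 10.6% | 3.11% | 0.86% |

*Table 1. Worst-case relative errors of the LP over a refined grid.*

For images, an error guarantee of $1\%$ requires $k=51$ with uniform spacing, or $2601$ points per unit square. Chebyshev spacing requires $k=15$, or $225$ points.

As $\varepsilon\to0$, the Chebyshev refinement uses asymptotically $\pi^2/(4\varepsilon)$ points per unit square. By Corollary 1, this is within a factor of $1.75$ of the best deterministic support of any shape for large images.

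We leave open the best constant in Theorem 3, as well as the supremum of $\operatorname{vol}(A)/n$ for $d\ge3$.

## Appendix A – Proof of Theorem 1

We first split $\Omega\setminus A$ into pieces according to scale and location. Then we cover most of $\Omega$ by cubes on which $h$ varies little, and count points cube by cube.

A *scale* is a number $t=2^j$ with $j\in\mathbb Z$. For all scales $t>\operatorname{diam}(A)$, let $A_t$ consist of one fixed point of $A$. For smaller scales, extend $A_{2t}$ to an inclusion-maximal set $A_t\subseteq A$ with pairwise distances at least $t$. Every point of $A$ is then at distance less than $t$ from $A_t$.

A *node* is a pair $(a,t)$ with $a\in A_t$. Its *piece* and its *width* are

$$L(a,t)=\{c\in\Omega:\ t/2<h(c)\le t,\ \|c-a\|\le2t\},$$

$$\beta(a,t)=\max_{b\in A\setminus\{a\}}\min\Big\{\frac{\|a-b\|}t,\frac t{\|a-b\|}\Big\}\in(0,1].$$

Since $\operatorname{dist}(c,A)\le h(c)$, the pieces cover $\Omega\setminus A$. The count in the next lemma is in the spirit of well-separated pair decompositions [7].

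**Lemma 1.** *Every node satisfies $L(a,t)\subseteq B(a,6\beta(a,t)\,t)$. For each integer $k\ge0$, at most $4(k+1)n$ nodes have width at least $2^{-k}$.*

*Proof.* Write $\beta=\beta(a,t)$. Distinguishing $\|b-a\|\le t$ and $\|b-a\|>t$, we see that every $b\in A$ satisfies

$$\|b-a\|\le\beta\,\big(t+\|b-a\|^2/t\big).$$

Let $c\in L(a,t)$, and let $p$ attain $V(c)$. Then $\sum_bp_b\|b-a\|^2=V(c)+\|c-a\|^2\le5t^2$. Hence $\|c-a\|\le\sum_bp_b\|b-a\|\le6\beta t$.

For the count, fix $t$ and put $t'=2^{-k}t$, $t''=2^{k+2}t$ and $Z_t=A_{t'}\setminus A_{t''}$. If $\beta(a,t)\ge2^{-k}$, there is a $b\in A$ with $t'\le\|a-b\|\le2^kt$. Choose $b'\in A_{t'}$ with $\|b-b'\|<t'$. Then $0<\|a-b'\|<t''/2$.

If $a\notin A_{t''}$, then $a\in Z_t$. If $a\in A_{t''}$, the separation of $A_{t''}$ shows that $b'\in Z_t$, and that different such $a$ have different $b'$. So at most $2|Z_t|$ nodes of scale $t$ are counted. Because the sets $A_t$ are nested, each point of $A$ lies in $Z_t$ for at most $2k+2$ scales. $\square$

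By Lemma 1, the integral of $h^{-d}$ over a piece is $O(\beta^d)$, and the sum of $\beta^d$ over all nodes is $O(n)$. This gives $\operatorname{vol}(A)=O(n)$.

For a cube $Q$, let $\ell_Q$ be its side length, and let $h_Q^-$ and $h_Q^+$ be the infimum and supremum of $h$ on $Q$.

**Lemma 2.** *Let $\eta\le1/(2\sqrt d)$ be a power of two, and put $\Delta=n\eta\log(1/\eta)$. There is a finite family $\mathcal Q$ of disjoint half-open cubes in $\Omega$, with remainder $R=\Omega\setminus\bigcup\mathcal Q$, such that:*

1. *Each $Q\in\mathcal Q$ has $h_Q^->0$ and $\ell_Q\ge\eta h_Q^+/2$.*
2. *For both choices of sign, $\sum_{Q\in\mathcal Q}(\ell_Q/h_Q^\pm)^d=d\operatorname{vol}(A)+O(\Delta)$.*
3. *For each $0<\delta\le\eta$, there is a set $F$ of at most $n+O(\Delta\delta^{-d})$ points with $\operatorname{dist}(c,F)\le\delta h(c)$ for all $c\in R$.*

*Proof.* Call a node *wide* if $\beta\ge\eta$, and *thin* otherwise. Lemma 1 gives

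$$\eta\cdot\#\{\text{wide nodes}\}+\sum_{\text{thin nodes}}\beta^d=O(\Delta).\tag{6}$$

Fix a wide node $(a,t)$, and consider the half-open dyadic cubes of side $\eta t$ that meet $L(a,t)$. They lie in $B(a,3t)$, so there are $O(\eta^{-d})$ of them. Let $U=\min\{V,2t^2\}$, and write $\operatorname{osc}_Q$ for the supremum minus the infimum on $Q$. We claim that these cubes satisfy

$$\sum_Q\operatorname{osc}_QU=O(\eta^{1-d}t^2).\tag{7}$$

The function $g=V+\|\cdot-a\|^2$ is convex by (3). For $0<y<11t^2$, the set $\{g\le y\}$ is convex and lies in $B(a,4t)$. The points within distance $\eta t\sqrt d$ of its boundary therefore have volume $O(\eta t^d)$. So only $O(\eta^{1-d})$ cubes meet both this set and its complement.

Integrating over $y$ gives the bound (7) for $\tilde g=\min\{g,11t^2\}$ in place of $U$. On $B(a,3t)$ we have $U=\min\{\tilde g-\|\cdot-a\|^2,\,2t^2\}$. Hence $\operatorname{osc}_QU\le\operatorname{osc}_Q\tilde g+O(\eta t^2)$, and (7) follows.

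Call a cube of this node *regular* if $\operatorname{osc}_QU\le t^2/8$. By (7), only $O(\eta^{1-d})$ cubes are irregular. A regular cube contains a point with $t^2/4<V\le t^2$, so $t^2/8\le U\le9t^2/8$ on the whole cube. Thus $U=V$ there, the cube lies in $\Omega$, and it has property 1. Moreover,

$$(\ell_Q/h_Q^-)^d-(\ell_Q/h_Q^+)^d=O(\eta^dt^{-2}\operatorname{osc}_QU).\tag{8}$$

By (7), these differences sum to $O(\eta)$ over the regular cubes of the node.

Let $\mathcal Q$ consist of the inclusion-maximal cubes among the regular cubes of all wide nodes. They are disjoint because they are dyadic. Each point of $R\setminus A$ lies in some piece $L(a,t)$, where $h>t/2$. We treat the two types of nodes separately.

- For a wide node, $R\cap L(a,t)$ lies in the irregular cubes. It contributes $O(\eta)$ to $\int_Rh^{-d}$, and it can be covered by $O(\eta^{1-d}(\eta/\delta)^d)=O(\eta\delta^{-d})$ balls of radius $\delta t/2$.
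- For a thin node, the piece contributes $O(\beta^d)$ to the integral. If $12\beta>\delta$, it can be covered by $O(\beta^d\delta^{-d})$ balls of radius $\delta t/2$. Otherwise, it lies in $B(a,\delta t/2)$.

Let $F$ consist of $A$ and the centers of all these balls. Then (6) gives property 3, as well as $\int_Rh^{-d}=O(\Delta)$.

The integral of $h^{-d}$ over $\bigcup\mathcal Q$ is therefore $d\operatorname{vol}(A)+O(\Delta)$. It lies between the two sums in property 2, and these differ by $O(\Delta)$ by (6) and (8). This proves property 2. $\square$

From here on, let $\gamma=\theta_d$ for deterministic sets and $\gamma=q_d^{d/2}$ for random sets. We say that $S_0$ *$r$-covers* a cube $Q$ if $\mathbb E\operatorname{dist}(c,S_0)^2\le r^2$ for all $c\in Q$.

**Lemma 3.** *In both cases, there is a nonincreasing function $e$, depending only on $d$ and tending to $0$ at infinity, such that the following holds whenever $x=\ell_Q/r\ge4$. Every $r$-cover of $Q$ has $\mathbb E|S_0\cap Q|\ge(\gamma-e(x))x^d$, and some $r$-cover has $\mathbb E|S_0|\le(\gamma+e(x))x^d$. In the deterministic case, $e(x)=O(1/x)$.*

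*Proof.* Rescale so that $r=1$.

*Deterministic sets.* The unit balls around the points of $S_0\cap Q$ cover the concentric cube of side $x-3$. So there are at least $\theta_d(x-3)^d$ such points.

For the upper bound, take an optimal covering of a cube of side $y\to\infty$. A random subcube of side $x+2$ contains at most $(\theta_d+o(1))(x+2)^d$ centers on average. Their balls cover the concentric cube of side $x$. Hence $\mathcal N(x)\le\theta_d(x+2)^d$.

*Random sets.* Fix $\tau>0$. Choose $k$ with $k^{2/d}D_k\le q_d+\tau$ and a set $Y\subset[0,1]^d$ that attains $D_k$. Scale $Y+\mathbb Z^d$ by $D_k^{-1/2}$ and shift it uniformly at random within a period. Every point then has expected squared distance at most $1$ from this set. Only the points within distance $\sqrt{d/D_k}$ of $Q$ are needed, and their expected number is at most

$$(q_d+\tau)^{d/2}\big(x+2\sqrt{d/D_k}\big)^d.$$

For the lower bound, place points on each facet of $Q$ so that every point of that facet is within $\tau$ of one of them. This takes $O(1+(x/\tau)^{d-1})$ points. Let $Y'$ be their union with $S_0\cap Q$.

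If the point of $S_0$ nearest to $c\in Q$ lies outside $Q$, then the orthogonal projection of $c$ to some facet is at least as close. By Pythagoras, $\operatorname{dist}(c,Y')^2\le\operatorname{dist}(c,S_0)^2+\tau^2$ for all $c\in Q$. We average over $Q$, take expectations and apply Jensen's inequality to obtain

$$q_d\,x^2\,(\mathbb E|Y'|)^{-2/d}\le q_d\,x^2\,\mathbb E\big[|Y'|^{-2/d}\big]\le1+\tau^2.$$

Thus $\mathbb E|S_0\cap Q|\ge(q_d/(1+\tau^2))^{d/2}x^d-O(1+(x/\tau)^{d-1})$. In both bounds, we divide by $x^d$, let $x\to\infty$, and then let $\tau\to0$. $\square$

*Proof of Theorem 1.* It suffices to treat $\varepsilon$ below a threshold that depends on $d$. For larger $\varepsilon$, monotonicity then shows that all quantities in the theorem are $O(n)$.

Put $\delta=\sqrt\varepsilon$, and apply Lemma 2 with $\varepsilon^{1/4}\le\eta<2\varepsilon^{1/4}$. By property 1, every $Q\in\mathcal Q$ has

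$$\frac{\ell_Q}{\delta h_Q^\pm}\ge x_0:=\tfrac12\varepsilon^{-1/4}.$$

A set that satisfies (4) is a $\delta h_Q^+$-cover of each $Q\in\mathcal Q$. The cubes are disjoint, so Lemma 3 gives

$$\delta^d\,\mathbb E|S_0|\ge(\gamma-e(x_0))\sum_Q(\ell_Q/h_Q^+)^d.$$

Conversely, take the union of $F$ and the $\delta h_Q^-$-covers provided by Lemma 3. This set satisfies (4), and

$$\delta^d\,\mathbb E|S_0|\le(\gamma+e(x_0))\sum_Q(\ell_Q/h_Q^-)^d+n\delta^d+O(\Delta).$$

By property 2 and $\operatorname{vol}(A)=O(n)$, both right-hand sides equal

$$d\,\gamma\operatorname{vol}(A)+O\big(n\,e(x_0)+n\,\varepsilon^{1/4}\log(1/\varepsilon)\big).$$

In the deterministic case, $e(x_0)=O(\varepsilon^{1/4})$. Proposition 1 completes the proof. $\square$

## Appendix B – Proof of Theorem 3

Let $M=\lceil200\sqrt d\,\rceil$ and $\mu_0=3^{-d}/100$. We begin with the construction of the instances.

**Lemma 4.** *Let $0<\mu\le\mu_0$. Suppose that $s,s'\in S_0$ and $x\in\mathbb R^d$ lie in $B(0,12)$ and satisfy*

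$$\|x-s\|\ge2,\qquad\|x-s'\|\ge2,\qquad\langle x-s,x-s'\rangle=\mu,\qquad\operatorname{dist}(x,S_0)>2\sqrt\mu.$$

*Then there is an instance on $\mathbb Z^d\cap B(0,13M)$ with $\phi^*>0$ for which the LP over $S_0$ has a unique optimal solution, this solution is stationary, and $\phi_{S_0}\ge\phi^*+\mu$.*

*Proof.* Put $o=(s+s')/2$, $u=(x-s')/2$ and $v=(x-s)/2$. Then $1\le\|u\|,\|v\|\le12$ and

$$s=o+u-v,\qquad s'=o-u+v,\qquad x=o+u+v,\qquad4\langle u,v\rangle=\mu.$$

Choose a cube of side $3/M$ with vertices in $\frac1M\mathbb Z^d$ that contains $u$ in its central subcube of side $1/M$. Multilinear interpolation writes $u=\sum_{i\in I}w_iu_i$ as a convex combination of its vertices, with $w_i\ge3^{-d}$ and $\|u_i-u\|\le1/100$. In the same way, write $v=\sum_{i\in J}w_iu_i$, with $J$ disjoint from $I$.

For $i\in I\cup J$, let $P_i$ have mass $\frac12$ on each of $\pm Mu_i$, and let $\lambda_i=w_i/M$. Distribute the remaining weight $1-2/M$ over point masses at the vertices of a unit lattice cube containing $o/(1-2/M)$, so that their weighted sum is $o$. All supports lie in $\mathbb Z^d\cap B(0,13M)$. The measures are not all equal, so $\phi^*>0$.

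A tuple corresponds to a sign vector $\sigma\in\{\pm1\}^{I\cup J}$. Its centroid is $o+z_\sigma$, where $z_\sigma=\sum_i\sigma_iw_iu_i$. A coupling is a random sign vector with $\mathbb E\sigma=0$, and the first term in (2) equals a constant minus $\mathbb E\|z_\sigma\|^2$.

The averages $\xi=\sum_{i\in I}w_i\sigma_i$ and $\zeta=\sum_{i\in J}w_i\sigma_i$ have mean zero in every coupling. So solving (2) is equivalent to maximizing $\mathbb Ef(\sigma)$, where

$$f(\sigma)=\|z_\sigma\|^2-\|u-v\|^2-\operatorname{dist}(o+z_\sigma,S_0)^2+\mu(\xi+\zeta).$$

If $(\xi,\zeta)=\pm(1,-1)$, the centroid is $s$ or $s'$, and $f=0$. We show that $f<0$ for all other sign vectors. For $(\xi,\zeta)=(1,1)$, the centroid is $x$, and $f<\mu-4\mu+2\mu<0$. For $(\xi,\zeta)=(-1,-1)$, we have $f\le\mu-2\mu<0$.

In the remaining cases, the signs are mixed within $I$ or within $J$, and so $D=2-\xi^2-\zeta^2\ge3^{-d}$. We have

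$$z_\sigma-\xi u-\zeta v=\sum_{i\in I}w_i(\sigma_i-\xi)(u_i-u)+\sum_{i\in J}w_i(\sigma_i-\zeta)(u_i-v).$$

This vector has norm at most $D/100$, because $\sum_{i\in I}w_i|\sigma_i-\xi|=1-\xi^2$, and likewise for $J$. Further, $\|\xi u+\zeta v\|\le24$ and

$$\|\xi u+\zeta v\|^2\le\|u\|^2+\|v\|^2-D+\mu/2=\|u-v\|^2-D+\mu.$$

Since $D\le2$, it follows that $\|z_\sigma\|^2\le\|u-v\|^2-D/2+\mu$. Hence $f\le-D/2+3\mu<0$.

The unique optimal coupling therefore puts mass $\frac12$ on each of the two sign vectors with $(\xi,\zeta)=\pm(1,-1)$. Their centroids are the distinct points $s,s'\in S_0$. So the LP solution is unique and stationary. The coupling with mass $\frac12$ on each of the two constant sign vectors, served from its own centroids, is cheaper by $\|u+v\|^2-\|u-v\|^2=\mu$. $\square$

**Lemma 5.** *Let $d\ge2$ and $0<\mu\le\mu_0$, and let $S_0$ contain $\mathbb Z^d\cap B(0,10)$. If no triple $(s,s',x)$ satisfies the assumptions of Lemma 4, then $|S_0\cap B(0,2)|\ge(9\sqrt\mu)^{-d}$.*

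*Proof.* Put $r=\sqrt\mu\le1/10$. Let $p,y,y'\in B(0,10)$ satisfy $\langle p-y,p-y'\rangle=0$ and $\|p-y\|,\|p-y'\|\ge4$. Suppose that $y$ and $y'$ are within distance $\tau\le3r$ of points $s,s'\in S_0$, respectively. We claim that

$$\operatorname{dist}(p,S_0)\le2\tau+3r.\tag{9}$$

The point $p$ lies on the sphere with diameter $yy'$. The set $\{x:\langle x-s,x-s'\rangle=\mu\}$ is the sphere with center $(s+s')/2$ and radius $(\|s-s'\|^2/4+\mu)^{1/2}$. The two centers differ by at most $\tau$, and the two radii by at most $\tau+r$. So the second sphere contains a point $x$ with $\|x-p\|\le2\tau+r\le0.7$.

The triple $(s,s',x)$ meets all assumptions of Lemma 4 other than the last one. That one must therefore fail, so $\operatorname{dist}(x,S_0)\le2r$. This proves (9).

We apply (9) twice. First, let $\|p\|=10$. Since $d\ge2$, some coordinate satisfies $|p_j|\le10/\sqrt2$. Taking $y=10e_j$, $y'=-10e_j$ and $\tau=0$, where $e_j$ is the $j$-th unit vector, gives $\operatorname{dist}(p,S_0)\le3r$.

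Second, let $\|p\|\le1$. Two orthogonal rays from $p$ meet the sphere of radius $10$ in points $y,y'$ at distance at least $9$ from $p$. With $\tau=3r$, we obtain $\operatorname{dist}(p,S_0)\le9r$.

The balls of radius $9r<1$ around the points of $S_0\cap B(0,2)$ thus cover the unit ball. A comparison of volumes proves the claim. $\square$

*Proof of Theorem 3.* Let $K_d=26M+1$. The grid $A$ contains at least $n/(2K_d)^d$ disjoint subgrids with $K_d$ points per side. The balls of radius $2$ around their centers are disjoint, so one of them contains at most $(2K_d)^d|S_0|/n$ points of $S_0$. Translate its center to the origin.

Choose a constant $\kappa>0$ with $\kappa^2\le\mu_0$ and $\kappa<1/(18K_d)$, and put $\mu=\kappa^2(n/|S_0|)^{2/d}$. Then $\mu\le\mu_0$, because $S_0\supseteq A$, and

$$(9\sqrt\mu)^{-d}>(2K_d)^d\,|S_0|/n\ge|S_0\cap B(0,2)|.$$

By Lemma 5, some triple satisfies the assumptions of Lemma 4. The resulting instance is supported in the chosen subgrid. Evaluating $\phi$ at the point mass at the origin gives $\phi^*\le(13M)^2$. Therefore

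$$\frac{\phi_{S_0}}{\phi^*}\ge1+\frac{\mu}{(13M)^2},$$

which is the claim with $c_d=\kappa^2/(13M)^2$. $\square$
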